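# The exact step length range for Q-linear dual convergence of strongly convex ADMM under the Polyak–Łojasiewicz inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the alternating direction method of multipliers (ADMM) with step length $t$, applied to two blocks that are strongly convex with moduli $c_1,c_2>0$ relative to the constraint matrices. Zamani, Abbaszadehpeivasti and de Klerk proved that the dual objective converges Q-linearly if it satisfies the Polyak–Łojasiewicz (PŁ) inequality and $t\le\sqrt{c_1c_2}$. We determine how far this result can be improved. Let $t^\star$ be the positive root of $(t^2-c_1c_2)^2=8c_1c_2(t+c_1)(t+c_2)$. From the first iterate on, the dual objective is nondecreasing on all such problems if and only if $t\le t^\star$. The PŁ inequality guarantees global Q-linear convergence if and only if $t<t^\star$. For fixed $c_1,c_2$ and $t<t^\star$, the worst-case factor is $1-2t\Gamma(t)L_p+O(L_p^{3/2})$ as the PŁ constant $L_p$ tends to zero, where $\Gamma$ is explicit. The exponent $3/2$ cannot be raised in general. All lower bounds come from examples with at most two constraints.

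## 1 Introduction

This paper concerns the problem
$$
\min_{(x,z)\in\mathbb R^n\times\mathbb R^m} f(x)+g(z)\quad\text{s.t.}\quad Ax+Bz=b, \tag{1}
$$
with closed proper convex functions $f,g$ and $b\in\mathbb R^r$. The alternating direction method of multipliers (ADMM) treats the two blocks in turn; see [3] for background and applications.

**Algorithm 1 (ADMM).** Choose $t>0$, $\lambda^0$ and $z^0$. For $k=1,2,\dots$ compute

1. $x^k\in\operatorname{argmin}_x\ f(x)+\langle\lambda^{k-1},Ax\rangle+\frac t2\|Ax+Bz^{k-1}-b\|^2$,
2. $z^k\in\operatorname{argmin}_z\ g(z)+\langle\lambda^{k-1},Bz\rangle+\frac t2\|Ax^k+Bz-b\|^2$,
3. $\lambda^k=\lambda^{k-1}+t(Ax^k+Bz^k-b)$.

Our performance measure is the dual objective
$$
D(\lambda)=\inf_{x,z}\ f(x)+g(z)+\langle\lambda,Ax+Bz-b\rangle .
$$
Fix $c_1,c_2>0$. We write $\mathcal P(c_1,c_2)$ for the class of problems (1), in any dimensions, with the following properties:

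- the functions $f-\frac{c_1}2\|A\cdot\|^2$ and $g-\frac{c_2}2\|B\cdot\|^2$ are convex;
- the Lagrangian has a saddle point $(x^\star,z^\star,\lambda^\star)$;
- the subproblems of Algorithm 1 always have solutions.

On this class $D$ is differentiable. It satisfies the *PŁ inequality* with constant $L_p>0$ if
$$
D(\lambda^\star)-D(\lambda)\le\tfrac1{2L_p}\|\nabla D(\lambda)\|^2\qquad\text{for all }\lambda\in\mathbb R^r. \tag{2}
$$
We call ADMM *globally Q-linearly convergent* on a problem if there is a factor $\rho<1$ such that, for all starting points,
$$
D(\lambda^\star)-D(\lambda^{k+1})\le\rho\,\big(D(\lambda^\star)-D(\lambda^k)\big),\qquad k\ge1 .
$$
The case $k=0$ is excluded because $z^0$ is unrelated to $\lambda^0$. The following result is our starting point.

**Theorem 1** [13, Theorems 6 and 7]. *Consider a problem in $\mathcal P(c_1,c_2)$.*

*(i) If (2) holds and $t\le\sqrt{c_1c_2}$, then ADMM is globally Q-linearly convergent. For $c_1\ge c_2$ one may take*
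$$
\rho=\Big(1+L_p\Big(2t-\frac{c_2t^2}{2c_1c_2-t^2}\Big)\Big)^{-1}. \tag{3}
$$
*(ii) If ADMM is globally Q-linearly convergent for some $t>0$, then (2) holds for some $L_p>0$.*

The authors of [13] point out that their factor need not be tight, and that their performance estimation problem is only a relaxation. They do not determine the admissible step lengths. Earlier, Goldstein et al. [9] proved an ascent inequality and an $O(1/k)$ rate for $D$ under a condition that reads $t^3\le c_1c_2^2$ in our notation.

Other results on ADMM, and on the equivalent Douglas–Rachford method, concern different quantities. The linear rates in [1, 8] measure distances to fixed points, and the decrease proved in [12] is that of an envelope which depends on $t$. Davis and Yin [5] bound the objective error sublinearly when one function is smooth. Liu and Hu [10] recently sharpened that bound. They also found the largest step length for which their bound holds at every horizon, using a planar example made of a rank-one quadratic and a line. To our knowledge, the step lengths for which $D$ itself is monotone have not been determined.

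Let $t^\star$ be the unique positive root of
$$
(t^2-c_1c_2)^2=8c_1c_2(t+c_1)(t+c_2). \tag{4}
$$
We prove the following statements for the class $\mathcal P(c_1,c_2)$.

- The sequence $\{D(\lambda^k)\}_{k\ge1}$ is always nondecreasing if and only if $t\le t^\star$.
- The PŁ inequality always implies global Q-linear convergence if and only if $t<t^\star$.
- For each fixed $t<t^\star$, the worst-case factor has an explicit leading term as $L_p\to0$.
- For $L_p\le\frac1{2(c_1+c_2)}$, the best worst-case factor over all step lengths is $1-\Theta\big(L_p\sqrt[3]{c_1c_2(c_1+c_2)}\big)$, with absolute constants.

If $c_1=c_2$, then $t^\star=(1+2\sqrt2)c_1$, whereas both earlier conditions stop at $t=c_1$. As $c_1/c_2\to\infty$, both fall short of $t^\star$ by an unbounded factor.

### Outline of the paper

Section 2 formulates the worst-case problem. Section 3 determines the range of dual ascent, and Section 4 the range of Q-linear convergence. Section 5 gives the lower bounds on the factor. An elementary lemma is proved in the appendix.

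### Terminology and notation

Superscripts index iterates and subscripts index coordinates. The conjugate of $f$ is $f^*$. A function is $L$-smooth if its gradient is $L$-Lipschitz. The conjugate of a proper $c$-strongly convex function is $\frac1c$-smooth, and the conjugate of a convex $\frac1c$-smooth function is $c$-strongly convex. A convex $\frac1c$-smooth function $h$ satisfies the interpolation inequality [11]
$$
h(y)\ge h(w)+\langle\nabla h(w),y-w\rangle+\tfrac c2\|\nabla h(y)-\nabla h(w)\|^2 . \tag{5}
$$
A vector $q$ is an $\varepsilon$-subgradient of $F$ at $y$ if $F(w)\ge F(y)+\langle q,w-y\rangle-\varepsilon$ for all $w$.

## 2 Performance estimation

Following [6, 13], we define the worst-case factor by an optimization problem:
$$
\rho(t)=\sup\ \frac{D(\lambda^\star)-D(\lambda^2)}{D(\lambda^\star)-D(\lambda^1)} .
$$
The supremum is over all problems in $\mathcal P(c_1,c_2)$ satisfying (2), and all starting points for which $\lambda^1$ is not optimal. We impose (2) on the whole space, so no relaxation is involved.

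We use the classical description of ADMM as Douglas–Rachford splitting on the dual [7]. Put
$$
h(\lambda)=f^*(-A^T\lambda),\qquad \varphi(\lambda)=g^*(-B^T\lambda)+\langle b,\lambda\rangle,\qquad F=D(\lambda^\star)-D .
$$
Then $F=h+\varphi-\min(h+\varphi)$. The function $h$ is the conjugate of $u\mapsto\inf\{f(x):-Ax=u\}$. The latter function is $c_1$-strongly convex, and it is proper because $h(\lambda^\star)$ is finite. Hence $h$ is $\frac1{c_1}$-smooth, and likewise $\varphi$ is $\frac1{c_2}$-smooth.

Set $\nu^k=\lambda^{k-1}+t(Ax^k+Bz^{k-1}-b)$. The optimality conditions of the subproblems give $\nabla h(\nu^k)=-Ax^k$ and $\nabla\varphi(\lambda^k)=b-Bz^k$. Thus, for $k\ge1$,
$$
\begin{aligned}
\nu^{k+1}&=\lambda^k-t\nabla h(\nu^{k+1})-t\nabla\varphi(\lambda^k),\\
\lambda^{k+1}&=\lambda^k-t\nabla h(\nu^{k+1})-t\nabla\varphi(\lambda^{k+1}).
\end{aligned} \tag{6}
$$
These equations determine $\nu^{k+1}$ and $\lambda^{k+1}$ uniquely from $\lambda^k$.

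Conversely, let $h,\varphi$ be convex functions with these smoothness constants whose sum has a minimizer. They arise from the problem in $\mathcal P(c_1,c_2)$ with $f=h^*$, $g=\varphi^*$, $A=B=-I$ and $b=0$. Any prescribed $\lambda^1$ is obtained by starting from $\lambda^0=\lambda^1+t\nabla F(\lambda^1)$ and a point $z^0$ with $b-Bz^0=\nabla\varphi(\lambda^1)$. An example is therefore specified by $h$, $\varphi$ and $\lambda^1$.

For $s\in[0,1)$ define
$$
\gamma(s)=1-\frac{(t+2c_1)s^2}{2c_1(1-s)^2},\qquad
\eta(s)=\frac{c_2(c_1+2st)}{t^2}-\frac{t(1-s)^2}{t+2c_1}.
$$
The function $\gamma$ is strictly decreasing. The function $\eta$ is strictly increasing and positive near $1$. Let
$$
s_t=\min\{s\in[0,1):\eta(s)\ge0\},\qquad \Gamma(t)=\gamma(s_t). \tag{7}
$$
Let $t_0$ be the positive root of $t^3=c_1c_2(t+2c_1)$, so that $t_0>\sqrt{c_1c_2}$. For $t\le t_0$ we have $s_t=0$ and $\Gamma(t)=1$. For $t>t_0$, the number $s_t$ is the root of the quadratic $\eta$ in $(0,1)$, and $\Gamma(t)<1$.

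**Lemma 1.** *The number $\Gamma(t)$ has the sign of $t^\star-t$. In particular, $t_0<t^\star$. Moreover, with $\bar t=\sqrt[3]{c_1c_2(c_1+c_2)}$, we have $2\bar t<t^\star<3.04\,\bar t$.*

The proof is in the appendix.

Multiplying $h$ and $\varphi$ by $t$ replaces $(t,c_1,c_2,L_p)$ by $(1,c_1/t,c_2/t,tL_p)$. It preserves the sequence $\{\lambda^k\}$, the functions $\gamma$ and $\eta$, and the ratios $t/t_0$ and $t/t^\star$. Hence we may take $t=1$ in the proofs. In that case we associate with $s\in[0,1)$ the numbers
$$
\kappa=\frac s{c_1},\qquad \omega=\frac{1-s}{1+2c_1},\qquad \theta=c_1\omega,\qquad K=\frac{\omega(1-s)}{c_1}.
$$
We have $\omega,\theta\in(0,1)$, and direct substitution gives
$$
2\theta+\omega=1-s,\qquad c_2(1+2\kappa)=K+\frac{\eta(s)}{c_1},\qquad \gamma(s)=1-\frac{\kappa^2}{2K}. \tag{8}
$$
Since $2\theta\gamma(s)=2\theta-\frac{s^2}{1-s}=1-\omega-\frac s{1-s}$, we also have
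$$
2\theta\gamma(s)=1-\omega-\frac{\kappa\omega}K,\qquad 2\theta^2\gamma(s)=\theta(2-\omega)-\frac{\omega^2}K. \tag{9}
$$

## 3 Worst-case dual ascent

We begin with two lemmas, neither of which uses the PŁ inequality. The first bounds the progress of one iteration from below.

**Lemma 2.** *Consider a problem in $\mathcal P(c_1,c_2)$, and let $t=1$ and $s\in[0,1)$. There are $\varepsilon\ge0$ and an $\varepsilon$-subgradient $q$ of $F$ at $\lambda^2$ such that*
$$
F(\lambda^1)-F(\lambda^2)\ge\gamma(s)\|q\|^2+\eta(s)\,\varepsilon . \tag{10}
$$

*Proof.* Write $u=\nabla h(\nu^2)$, $v=\nabla\varphi(\lambda^2)$, and
$$
p=\lambda^1-\lambda^2,\qquad d=\nabla\varphi(\lambda^1)-v,\qquad a=\nabla h(\lambda^2)-u,\qquad a'=\nabla h(\lambda^1)-u .
$$
By (6), $p=u+v$ and $\lambda^2-\nu^2=d$. Inequality (5) gives
$$
\begin{aligned}
h(\lambda^1)-h(\lambda^2)&\ge\langle u,p\rangle-\langle a,d\rangle+\tfrac{c_1}2\big(\|a'\|^2+\|a\|^2\big),\\
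h(\lambda^1)-h(\lambda^2)&\ge\langle u+a,p\rangle+\tfrac{c_1}2\|a'-a\|^2,\\
\varphi(\lambda^1)-\varphi(\lambda^2)&\ge\langle v,p\rangle+\tfrac{c_2}2\|d\|^2,\\
0&\ge c_2\|d\|^2-\langle d,p\rangle .
\end{aligned}
$$
The first line is the sum of (5) for the pairs $(\lambda^1,\nu^2)$ and $(\nu^2,\lambda^2)$. The last is the sum of (5) for $\varphi$ at $(\lambda^1,\lambda^2)$ and $(\lambda^2,\lambda^1)$.

We add the four inequalities with the weights $\omega$, $1-\omega$, $1$ and $\kappa$, and use
$$
\omega\big(\|a'\|^2+\|a\|^2\big)+(1-\omega)\|a'-a\|^2=\|a'-(1-\omega)a\|^2+\omega(2-\omega)\|a\|^2 .
$$
This yields
$$
\begin{aligned}
F(\lambda^1)-F(\lambda^2)\ge{}&\|p\|^2+(1-\omega)\langle a,p\rangle+\tfrac{\theta(2-\omega)}2\|a\|^2\\
&+\tfrac{c_2(1+2\kappa)}2\|d\|^2-\langle d,\kappa p+\omega a\rangle\\
={}&\gamma(s)\|p+\theta a\|^2+\tfrac{\eta(s)}{2c_1}\|d\|^2+\tfrac1{2K}\|Kd-\kappa p-\omega a\|^2,
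\end{aligned}
$$
where the equality follows from (8) and (9). Thus (10) holds with $q=p+\theta a$ and $\varepsilon=\|d\|^2/(2c_1)$.

By convexity and smoothness of $h$, for every $w$,
$$
h(w)\ge h(\nu^2)+\langle u,w-\nu^2\rangle\ge h(\lambda^2)+\langle u,w-\lambda^2\rangle-\varepsilon .
$$
Hence $p=u+v$ is an $\varepsilon$-subgradient of $F$ at $\lambda^2$. The same holds for $p+a=\nabla F(\lambda^2)$, and therefore for their convex combination $q$. ∎

The second lemma gives a planar configuration whose progress is exactly $\Gamma$.

**Lemma 3.** *Let $t=1>t_0$ and $s=s_t$. Define $d\in\mathbb R^2$, with positive coordinates, by*
$$
d_1=\frac\kappa K,\qquad d_2^2=\frac{(1+\kappa)d_1}{(1+2\kappa)(\omega+c_2)} .
$$
*Put $\hat d=d/\|d\|$ and $p=(1,-\omega d_2)$. For any $\tau\in\mathbb R$, let*
$$
\nu^2=(\tau,-\theta d_2),\qquad\lambda^2=\nu^2+d,\qquad\lambda^1=\lambda^2+p,
$$
$$
h(y)=y_1+\frac{y_2^2}{2c_1},\qquad\varphi(y)=\frac{\langle\hat d,y-\lambda^2\rangle^2}{2c_2}.
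$$
*Then $\langle d,p\rangle=c_2\|d\|^2$, the points satisfy (6), and $F(\lambda^1)-F(\lambda^2)=\Gamma(1)$. If $\Gamma(1)\le0$, then $d_2\le d_1$.*

*Proof.* As $\eta(s)=0$, (8) gives $K=c_2(1+2\kappa)$. Therefore
$$
1-c_2d_1=\frac{1+\kappa}{1+2\kappa},\qquad (1+2\kappa)(\omega+c_2)=\frac{\omega(1+s+c_1)}{c_1}. \tag{11}
$$
The first identity shows that $(\omega+c_2)d_2^2=d_1-c_2d_1^2$, that is, $\langle d,p\rangle=c_2\|d\|^2$. Hence $\nabla\varphi(\lambda^1)=d$ and $\varphi(\lambda^1)=\frac12\langle d,p\rangle$. We also have $\nabla\varphi(\lambda^2)=0$ and $\nabla h(\nu^2)=p$, so (6) holds. By (8) and (11),
$$
\begin{aligned}
F(\lambda^1)-F(\lambda^2)&=1+\frac{d_1-\omega d_2^2}2+\frac{(1-\theta-\omega)^2-(1-\theta)^2}{2c_1}\,d_2^2\\
&=1+\frac{d_1}2-\frac{\omega(1+s+c_1)}{2c_1}\,d_2^2
=1-\frac{\kappa d_1}2=\Gamma(1).
\end{aligned}
$$
Finally,
$$
\frac{d_2^2}{d_1^2}=\frac{(c_1+s)(1-s)}{s(1+s+c_1)},
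$$
which is at most $1$ exactly when $c_1(1-2s)\le2s^2$. The condition $\gamma(s)\le0$ is equivalent to $2c_1(1-2s)\le s^2$, and so implies this inequality. ∎

We can now determine the range of dual ascent.

**Theorem 2.** *Let $c_1,c_2>0$.*

*(i) If $t\le t^\star$, then $D(\lambda^{k+1})\ge D(\lambda^k)$ for every problem in $\mathcal P(c_1,c_2)$, every starting point and every $k\ge1$.*

*(ii) If $t\ge t^\star$, there are a quadratic problem in $\mathcal P(c_1,c_2)$ satisfying (2) with $L_p=\frac1{2(c_1+c_2)}$, and a starting point, such that $D(\lambda^2)\le D(\lambda^1)<D(\lambda^\star)$. The first inequality is strict if $t>t^\star$.*

*Proof.* Take $t=1$. Part (i) follows from Lemma 1 and from Lemma 2 with $s=s_t$, applied to each iteration.

For (ii), use the example of Lemma 3. By Lemma 1, $\Gamma(1)\le0$, with strict inequality if $t>t^\star$. The point $\lambda^1$ is not optimal, because $\nabla F(\lambda^1)$ has first coordinate $1+d_1$.

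The Hessian of $F$ has determinant $\hat d_1^2/(c_1c_2)$ and trace $(c_1+c_2)/(c_1c_2)$. Since $d_2\le d_1$, its smallest eigenvalue is at least
$$
\frac{\hat d_1^2}{c_1+c_2}\ge\frac1{2(c_1+c_2)} .
$$
This implies (2).

Finally, move the origin to the minimizer of $F$. The linear parts of $h$ and $\varphi$ then cancel both in $F$ and in (6). The example is thus realized by the problem
$$
\min_{x,z\in\mathbb R}\ \tfrac{c_1}2x^2+\tfrac{c_2}2z^2\quad\text{s.t.}\quad x\,(0,1)^T+z\,\hat d=0. \tag{12}
$$
This completes the proof. ∎

Since $t^\star\to0$ when either modulus tends to zero, no step length guarantees ascent if only one block is assumed strongly convex. The next example can be checked by hand.

**Example 1.** Let $f(x)=\frac12x^2$, $g(z)=z^2$, $A=(0,1)^T$, $B=(1,1)^T$ and $b=0$. Then $c_1=c_2=1$, $t^\star\approx3.83$, and
$$
D(\lambda)=-\tfrac12\lambda_2^2-\tfrac14(\lambda_1+\lambda_2)^2 .
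$$
With $t=4$, $\lambda^0=(125,225)$ and $z^0=-25$, Algorithm 1 gives
$$
x^1=z^1=-25,\quad\lambda^1=(25,25),\qquad x^2=15,\quad z^2=-11,\quad\lambda^2=(-19,41).
$$
The dual objective falls from $D(\lambda^1)=-937.5$ to $D(\lambda^2)=-961.5$.

For equal moduli, discarding finitely many iterations does not enlarge the range.

**Proposition 1.** *Let $c_1=c_2$ and $t>t^\star$. There is a unit vector $\hat d$ such that problem (12) has a strongly concave dual, and $D(\lambda^{k+1})<D(\lambda^k)$ for infinitely many $k$ whenever $\lambda^1$ is not optimal.*

*Proof.* Take $t=1$, so that $c:=c_1<\frac13$. Write $\hat d=(\sqrt{1-\chi^2},\chi)$. In the coordinates $w=(y_2,\langle\hat d,y\rangle)$ we have $F=\|w\|^2/(2c)$. Writing $\nabla h(\nu^{k+1})=(0,u)$, the step $w\mapsto w'$ of (6) reads
$$
(1+c)u=w_1-\frac{\chi w_2}c,\qquad \frac{1+c}c\,w_2'=w_2-\chi u,\qquad w_1'=w_1-u-\frac{\chi w_2'}c .
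$$
Thus $w'=Mw$, where
$$
M=\frac1{(1+c)^2}\begin{pmatrix}c+c^2+\chi^2&\chi(1-c^2-\chi^2)/c\\-c\chi&c+c^2+\chi^2\end{pmatrix}.
$$
The proof of Theorem 2 provides $\chi$ with $0<\chi^2\le\frac12$ and $\|M\|>1$. The eigenvalues of $M$ are then nonreal, with arguments $\pm\vartheta$ satisfying
$$
\tan^2\vartheta=\frac{\chi^2(1-c^2-\chi^2)}{(c+c^2+\chi^2)^2}.
$$
This is a nonconstant rational function of $\chi$. A small change of $\chi$ therefore makes $\vartheta/\pi$ irrational and keeps $\|M\|>1$.

Now $M$ is similar to a positive multiple of an irrational rotation. Hence every nonzero orbit enters the nonempty open cone $\{w:\|Mw\|>\|w\|\}$ infinitely often. ∎

## 4 Q-linear convergence of ADMM

The vector $q$ in Lemma 2 need not be the gradient of $F$ at an iterate, so we need a PŁ inequality for $\varepsilon$-subgradients. The proof adapts the familiar derivation of error bounds from Łojasiewicz inequalities; see [2]. Unlike the relaxation in [13], it uses (2) away from the iterates.

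**Lemma 4.** *If (2) holds and $q$ is an $\varepsilon$-subgradient of $F$ at $y$, then*
$$
\sqrt{F(y)}\le\frac{\|q\|}{\sqrt{2L_p}}+\sqrt\varepsilon .
$$

*Proof.* Let $0<\alpha<\sqrt{L_p/2}$, $\beta=\|q\|/(2\alpha)$ and $R=\sqrt{F(y)}$. It suffices to prove $R\le\beta+\sqrt\varepsilon$ and let $\alpha\uparrow\sqrt{L_p/2}$. We may assume $R>\beta$.

The continuous coercive function
$$
w\mapsto\max\{\sqrt{F(w)},\beta\}+\alpha\|w-y\|
$$
has a minimizer $w$. If $F(w)>\beta^2$, optimality gives $\|\nabla\sqrt F(w)\|\le\alpha$, which contradicts (2). Hence $F(w)\le\beta^2$, and comparison with the value at $y$ gives $\alpha\|w-y\|\le R-\beta$. Therefore
$$
\beta^2\ge F(w)\ge R^2-\|q\|\,\|w-y\|-\varepsilon\ge R^2-2\beta(R-\beta)-\varepsilon .
$$
This says that $(R-\beta)^2\le\varepsilon$. ∎

**Theorem 3.** *Let $c_1,c_2,L_p>0$.*

*(i) If $t<t^\star$, there is $s\in[0,1)$ with $\gamma(s)>0$ and $\eta(s)>0$. For every such $s$,*
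$$
\rho(t)\le\left(1+\frac{2tL_p\,\gamma(s)\,\eta(s)}{2tL_p\,\gamma(s)+\eta(s)}\right)^{-1}<1. \tag{13}
$$
*(ii) If $t\ge t^\star$ and $L_p\le\frac1{2(c_1+c_2)}$, then $\rho(t)\ge1$.*

*Consequently, the equivalence of the PŁ inequality and global Q-linear convergence holds throughout $\mathcal P(c_1,c_2)$ if and only if $t<t^\star$.*

*Proof.* If $t<t^\star$, then $\Gamma(t)>0$ by Lemma 1, so any $s$ slightly larger than $s_t$ is admissible. Take $t=1$. Lemma 4, the Cauchy–Schwarz inequality and Lemma 2 give
$$
\begin{aligned}
F(\lambda^2)&\le\Big(\frac1{2L_p\gamma(s)}+\frac1{\eta(s)}\Big)\big(\gamma(s)\|q\|^2+\eta(s)\varepsilon\big)\\
&\le\Big(\frac1{2L_p\gamma(s)}+\frac1{\eta(s)}\Big)\big(F(\lambda^1)-F(\lambda^2)\big).
\end{aligned}
$$
Rearranging gives (13), and the same argument applies to every later iteration. Part (ii) follows from Theorem 2(ii). The final statement follows from these two parts and Theorem 1(ii). ∎

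The identity $\nabla\varphi(\lambda^k)=b-Bz^k$ does not depend on the step length that produced $\lambda^k$. Hence Theorem 2(i) and the bound in (13) remain valid, iteration by iteration, when the step length varies arbitrarily in $(0,t^\star)$.

## 5 Worst-case convergence factor

We now show that (13) is exact to leading order. The first example settles the case $t\le t_0$.

**Example 2.** Let $L_p\le1/c_1$, and take $h(y)=\frac{L_p}2y^2$ and $\varphi=0$ on $\mathbb R$. Then $\lambda^2=\lambda^1/(1+tL_p)$, so
$$
\rho(t)\ge(1+tL_p)^{-2}\ge1-2tL_p. \tag{14}
$$

For longer steps, we place the configuration of Lemma 3 far up a valley of constant slope. A slightly tilted wall supplies the growth that the PŁ inequality requires.

**Example 3.** Let $t_0<t=1<t^\star$, and use the notation of Lemma 3. Put
$$
c=c_1+c_2,\qquad\delta=2\sqrt{cL_p},\qquad T=\frac1{2L_p}-c,\qquad H=(1-\theta-\omega-c_2)\,d_2 .
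$$
The point $\bar\lambda=\lambda^1-c_2d$ has second coordinate $H$. Choose $\tau$ so that its first coordinate is $T+H/\delta$. We assume that $L_p$ is small enough that $\delta\le\min\{1,d_1/d_2\}$ and $\tau\ge c_1$.

Keep the points $\nu^2,\lambda^1,\lambda^2$, but replace the functions by
$$
h(y)=\psi(y_1)+\frac{y_2^2}{2c_1},\qquad\varphi(y)=\frac{\operatorname{dist}(y,C)^2}{2c_2},
$$
where
$$
\psi(y_1)=\begin{cases}0,&y_1\le0,\\ y_1^2/(2c_1),&0\le y_1\le c_1,\\ y_1-c_1/2,&y_1\ge c_1,\end{cases}
\qquad
C=\{y:\ \langle d,y-\lambda^2\rangle\le0,\ \ \delta(y_1-T)\le y_2\}.
$$
These functions are convex and have the required smoothness constants. Both vanish at $(y_1,0)$ for sufficiently negative $y_1$, so $F=h+\varphi$.

*The iteration is unchanged.* Both constraints defining $C$ are active at $\bar\lambda$, because $\langle d,p-c_2d\rangle=0$. By (11), the vector $\lambda^2-\bar\lambda=c_2d-p$ has a negative first and a positive second coordinate. Hence $\lambda^2\in C$. The projection of $\lambda^1=\bar\lambda+c_2d$ onto $C$ is $\bar\lambda$.

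Thus $\varphi$ has the same values and gradients at $\lambda^1$ and $\lambda^2$ as in Lemma 3. On the half-plane $y_1\ge c_1$, which contains all three points, $h$ has changed only by a constant. So (6) holds and $F(\lambda^1)-F(\lambda^2)=\Gamma(1)$.

*The PŁ inequality holds.* Fix $y$, and write $\alpha=\psi'(y_1)\in[0,1]$, $\zeta=\nabla\varphi(y)$ and $\xi=y_2/c_1+\zeta_2$. Then $\nabla F(y)=(\alpha+\zeta_1,\xi)$. The vector $\zeta$ is a nonnegative combination of $d$ and $(\delta,-1)$, so $\delta|\zeta_2|\le\zeta_1$.

The projection $y-c_2\zeta$ lies in $C$. Using $c/\delta^2=1/(4L_p)$ and $c_1\xi/\delta\le c+c\xi^2/\delta^2$, we get
$$
y_1\le T+c_2\zeta_1+\frac{c_1\xi-c\zeta_2}\delta\le\frac1{2L_p}+\frac{2\zeta_1+\xi^2}{4L_p}.
$$
If $y_1\ge c_1$, then $\alpha=1$ and $\psi(y_1)\le y_1$. Otherwise $\psi(y_1)=c_1\alpha^2/2$. In both cases,
$$
\psi(y_1)\le\frac{\alpha^2}{2L_p}+\frac{2\alpha\zeta_1+\xi^2}{4L_p}.
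$$
The remaining part of $F$ satisfies
$$
F(y)-\psi(y_1)=\frac{c_1}2(\xi-\zeta_2)^2+\frac{c_2}2\|\zeta\|^2\le c_1\xi^2+\frac{c\,\zeta_1^2}{\delta^2}\le\frac{\xi^2+\zeta_1^2}{4L_p}.
$$
Adding the two bounds gives $2L_pF(y)\le(\alpha+\zeta_1)^2+\xi^2$, which is (2).

*The resulting bound.* We have $F(\lambda^1)\ge\psi(\bar\lambda_1)\ge\frac1{2L_p}+\frac H\delta-2c$. Since $\Gamma(1)>0$, it follows that, as $L_p\to0$,
$$
\rho(1)\ge1-\frac{\Gamma(1)}{F(\lambda^1)}\ge1-2\Gamma(1)L_p+\frac{2\Gamma(1)H}{\sqrt c}\,L_p^{3/2}-O(L_p^2). \tag{15}
$$

**Theorem 4.** *Fix $c_1,c_2>0$ and $0<t<t^\star$, and let $\Gamma$ be given by (7). Then*
$$
\rho(t)=1-2t\,\Gamma(t)\,L_p+O(L_p^{3/2})\qquad\text{as }L_p\to0 .
$$
*For $c_1=c_2$ and $t=3c_1$, the remainder is positive and of exact order $L_p^{3/2}$.*

*Proof.* Take $t=1$, and use $s=s_t+\sqrt{L_p}$ in (13). Then $\gamma(s)=\Gamma(1)-O(\sqrt{L_p})$ and $\eta(s)\ge2c_2\sqrt{L_p}$, which gives the upper bound. The lower bound is (14) if $t\le t_0$, and (15) otherwise.

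In the special case we have $c_1=c_2=\frac13$ after scaling, and $\eta(\frac16)=\frac29-\frac5{12}<0$. Hence $s_t>\frac16$ and $\theta+\omega=\frac45(1-s_t)<\frac23$. Thus $H>0$ in (15). ∎

Theorem 4 shows that (3) is not tight for small $L_p$ at any step length it covers, since the true leading coefficient there is $2t$. For $c_1=c_2=1$, the coefficient of $L_p$ in (3) never exceeds $1.14$, whereas $2t\Gamma(t)\approx4.09$ at $t=2.5$. The last assertion of the theorem shows that the exact factor is, in general, not a rational function of $L_p$.

The method of multipliers minimizes over $(x,z)$ jointly and is the proximal point method applied to $-D$. Its exact worst-case factor under (2) is $(1+tL_p)^{-2}$ [4, Theorem 9]. Hence ADMM matches this factor to first order in $L_p$ if and only if $t\le t_0$. Unlike $t^\star$, the threshold $t_0$ depends on the order of the blocks, and it is larger when the block with the larger modulus comes first.

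Our last result optimizes over the step length and is non-asymptotic.

**Corollary 1.** *Let $0<L_p\le\frac1{2(c_1+c_2)}$ and $\bar t=\sqrt[3]{c_1c_2(c_1+c_2)}$. Then*
$$
\frac1{(1+3.04\,\bar tL_p)^2}\le\inf_{t>0}\rho(t)\le\rho(\bar t)\le\frac1{1+\frac35\bar tL_p}.
$$

*Proof.* The lower bound follows from (14) and Lemma 1 if $t<t^\star$, and from Theorem 3(ii) otherwise.

For the upper bound, scale so that $t=\bar t=1$, that is, $c_1^2c_2+c_1c_2^2=1$. Choose $s$ with $\frac s{1-s}=\sqrt{\frac{c_1}{2(1+2c_1)}}$. Then $\gamma(s)=\frac34$. As $c_1c_2^2\le1$,
$$
\frac{1+2c_1}{(1-s)^2}\Big(\eta(s)-\frac{c_1c_2}2\Big)\ge c_1^2c_2+c_2\sqrt{2c_1(1+2c_1)}-1\ge c_1^2c_2+\sqrt{c_1c_2^2}-1\ge0 .
$$
Therefore $\eta(s)\ge\frac{c_1c_2}2=\frac1{2(c_1+c_2)}\ge L_p$, and (13) gives the claim. ∎

## Concluding remarks

On $\mathcal P(c_1,c_2)$, the equivalence in Theorem 1 extends to every $t<t^\star$ and to no other step length. Within this range we have determined the worst-case factor to first order in $L_p$.

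We have not determined $\rho(t)$ exactly for a fixed $L_p$, and for well-conditioned problems (3) can be smaller than (13). The counterexamples concern the progress of single iterations and do not rule out R-linear convergence. For unequal moduli, we do not know whether $t^\star$ is also the threshold for eventual monotonicity, as it is in Proposition 1.

## References

1. Abbaszadehpeivasti, H., Zamani, M.: On the convergence rate of the Douglas–Rachford splitting algorithm. arXiv:2509.06676 (2025)
2. Bolte, J., Nguyen, T.P., Peypouquet, J., Suter, B.W.: From error bounds to the complexity of first-order descent methods for convex functions. Math. Program. 165, 471–507 (2017)
3. Boyd, S., Parikh, N., Chu, E., Peleato, B., Eckstein, J.: Distributed optimization and statistical learning via the alternating direction method of multipliers. Found. Trends Mach. Learn. 3, 1–122 (2011)
4. Chen, Y., Chewi, S., Salim, A., Wibisono, A.: Improved analysis for a proximal algorithm for sampling. arXiv:2202.06386 (2022)
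5. Davis, D., Yin, W.: Faster convergence rates of relaxed Peaceman–Rachford and ADMM under regularity assumptions. Math. Oper. Res. 42, 783–805 (2017)
6. Drori, Y., Teboulle, M.: Performance of first-order methods for smooth convex minimization: a novel approach. Math. Program. 145, 451–482 (2014)
7. Eckstein, J., Bertsekas, D.P.: On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators. Math. Program. 55, 293–318 (1992)
8. Giselsson, P., Boyd, S.: Linear convergence and metric selection for Douglas–Rachford splitting and ADMM. IEEE Trans. Autom. Control 62, 532–544 (2017)
9. Goldstein, T., O'Donoghue, B., Setzer, S., Baraniuk, R.: Fast alternating direction optimization methods. SIAM J. Imaging Sci. 7, 1588–1623 (2014)
10. Liu, K., Hu, J.: Sharp last-iterate objective bounds for Douglas–Rachford splitting. arXiv:2612.01305 (2026)
11. Taylor, A.B., Hendrickx, J.M., Glineur, F.: Smooth strongly convex interpolation and exact worst-case performance of first-order methods. Math. Program. 161, 307–345 (2017)
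12. Themelis, A., Patrinos, P.: Douglas–Rachford splitting and ADMM for nonconvex optimization: tight convergence results. SIAM J. Optim. 30, 149–181 (2020)
13. Zamani, M., Abbaszadehpeivasti, H., de Klerk, E.: The exact worst-case convergence rate of the alternating direction method of multipliers. arXiv:2206.09865 (2022)

## A Appendix

*Proof of Lemma 1.* Let $P(t)$ be the right side of (4) minus its left side. Then
$$
\frac{P(t)}{t^4}=\frac{10c_1c_2}{t^2}+\frac{8\bar t^{\,3}}{t^3}+\frac{7c_1^2c_2^2}{t^4}-1 .
$$
This decreases strictly from $+\infty$ to $-1$. Hence $t^\star$ is well defined, $P(t)$ has the sign of $t^\star-t$, and $t^\star>2\bar t$.

Put $G=2^{-1/3}\bar t$. The arithmetic–geometric mean inequality gives $c_1c_2\le G^2$, so
$$
P(t)\le-t^4+10G^2t^2+16G^3t+7G^4=(t+G)^2\big(8G^2-(t-G)^2\big).
$$
Thus $t^\star\le(1+2\sqrt2)G<3.04\,\bar t$.

It remains to show that $\Gamma(t)$ and $P(t)$ have the same sign. Take $t=1$. Then
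$$
\gamma(s)=\frac{Q(s)}{2c_1(1-s)^2},\qquad Q(s)=2c_1(1-2s)-s^2 .
$$
The function $Q$ is strictly decreasing on $[0,\infty)$ and has a zero $s_*\in(0,\frac12)$. So $\Gamma(1)$ has the sign of $s_*-s_t$. By (7) and the strict monotonicity of $\eta$, this is the sign of $\eta(s_*)$.

From $\gamma(s_*)=0$ we obtain $\frac{(1-s_*)^2}{1+2c_1}=\frac{s_*^2}{2c_1}=1-2s_*$. Therefore
$$
\eta(s_*)=2(1+c_2)(s_*-\bar s),\qquad\bar s=\frac{1-c_1c_2}{2(1+c_2)} .
$$
If $c_1c_2\ge1$, both $\eta(s_*)$ and $P(1)$ are positive. Otherwise $\bar s>0$, and $s_*-\bar s$ has the sign of
$$
Q(\bar s)=\frac{2c_1c_2(1+c_1)}{1+c_2}-\frac{(1-c_1c_2)^2}{4(1+c_2)^2}=\frac{P(1)}{4(1+c_2)^2}.
$$
This proves the lemma. ∎
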